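# A Cube-Root Law for the Critical Velocity of Sweeping Agents with Line Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smart evaders of maximal velocity $V_T$ start in a disk of radius $R_0$. A team of agents must detect all of them, using line sensors whose total length $2r$ is less than the perimeter of the disk. We allow any finite number of sensors, any initial placement, and any motion in which no point of a sensor moves faster than $V_s$. The velocity $V_{LB}=\pi R_0V_T/r$ has served as a universal lower bound for this task. We show that for every $r$ some team succeeds below $V_{LB}$, and that the true critical velocity lies between two absolute constant multiples of $V_{LB}(1-r/\pi R_0)^{1/3}$. The main step is a bound on all protocols: motion can make up for a missing length of at most $C(V_s/V_T)^3R_0$. For $r\le R_0$ we determine the gap between $V_{LB}$ and the critical velocity up to a logarithmic factor. We also prove that, when $V_s/V_T$ is below an absolute constant, line sensors can guard a straight corridor only if their total length is at least its width.

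## I. Introduction

A guaranteed search must succeed against evaders who know the search plan and maneuver freely. Successful patterns show that certain resources suffice. To learn which resources are necessary, one needs an argument that covers every possible pattern.

The subject goes back to the barrier patrols of Koopman [1], and corridor sweeps by teams were studied in [2], [3]. Washburn [4] bounded the performance of a channel patrol by testing it against straight-running targets, and in [5] he analyzed barriers of moving units. Boergens [6] recently found the exact corridor width that one disk sensor can guard, over a range of velocity ratios. For evaders that start in a disk, McGee and Hedrick [7] combined spiral and straight segments. Francos and Bruckstein [8] treated a line formation of total length $2r$. They compared the swept area with the growth of the evader region and stated that no process can succeed below

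$$V_{LB}=\frac{\pi R_0V_T}{r}.$$

The same bound, in terms of the total sensor length, is stated for arbitrary swarms in [9, Theorem 1]. It is the benchmark for the pincer and spiral protocols of [9]–[11]. A related model, in which area is removed at a prescribed rate, is surveyed in [12].

We consider the following scenario. A *protocol* is a motion of finitely many closed rigid segments, the sensors, of total length at most $2r$. They may start anywhere and may overlap, and each of their points moves with velocity at most $V_s$. An evader starts in the disk of radius $R_0$, moves with velocity at most $V_T$, and is detected when it touches a sensor. A protocol *cleans* the disk if all evaders are detected by a common finite time. It *confines* the evaders if the undetected ones stay forever in some bounded set. The *critical velocity* $V_c$ is the infimum of the velocities at which the disk can be cleaned. All our lower bounds hold for the weaker task of confinement.

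In [8] the velocity is measured at the midpoint of a sensor, which would let a sensor spin arbitrarily fast. Our protocols are admissible under that convention too, but our lower bounds use the limit on every point. Our protocols use many sensors rather than a single straight line, and they let evaders leave the initial disk before detection.

The main result is that, for an absolute constant $c>0$ and all $0<r<\pi R_0$,

$$c\,V_{LB}\Big(1-\frac{r}{\pi R_0}\Big)^{1/3}\le V_c\le 3\,V_{LB}\Big(1-\frac{r}{\pi R_0}\Big)^{1/3}. \tag{1}$$

Moreover $V_{LB}-V_T\le V_c<V_{LB}$. Thus $V_{LB}$ is not a lower bound for any $r$. It is asymptotically correct for short sensors, and too large by an unbounded factor for long ones.

The argument for $V_{LB}$ overlooks that the evader region cannot expand where a sensor blocks it. Correcting the area count gives only the exponent $1$ in (1). To reach $1/3$ we show that slow sensors cannot hide a gap by passing it among themselves, however many they are. This property is special to line sensors, since a moving disk sensor guards more than its diameter at every positive velocity [6].

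We work with the space-time boundary of the set reachable by evaders, as Boergens does for one guard. The proof uses Lipschitz truncation [13], [14] and an iteration modeled on De Giorgi's excess decay for minimal surfaces. It was suggested by the transition layer estimates of Ball and James [15].

Section II corrects the area bound. Sections III and IV give the protocols. Section V proves (1), and Section VI treats the corridor. Two technical proofs are placed in the appendices.

## II. A Corrected Universal Bound on Cleaning Rate

In all proofs we take $R_0=V_T=1$ and write

$$v=V_s,\qquad L=2r,\qquad \delta=2\pi-L,$$

so that $V_{LB}=2\pi/L$. We may assume that $v>0$ and that the total length is exactly $L$. The letters $c,C$ denote positive absolute constants, which may change from line to line. For functions of bounded variation (BV) we use the standard trace and slicing theorems [16, Chapter 3].

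Label the sensor points by arclength $s\in[0,L]$, with position $p(s,t)$ and velocity $u(s,t)$. Let $\sigma$ be the measure $ds\,dt$. For a function $f(s,t)$, we write $f\sigma$ for the image of $f\,ds\,dt$ in space-time.

Let $\chi(z,t)$ be the indicator of the set of points reached undetected by paths that start in the open unit disk and have Lipschitz constant less than $1$. This set is open for $t>0$, and $\chi(\cdot,t)$ tends in $L^1$ to the indicator of the disk as $t\to0$.

**Lemma 1.** *The function $\chi$ is BV on bounded time intervals, and*

$$-\nabla\chi=n\sigma+\varphi,\qquad \partial_t\chi=(u\cdot n)\sigma+F,\qquad |\varphi|\le F. \tag{2}$$

*Here $F$ is a nonnegative measure carried by the complement of the sensors. The vector $n(s,t)$ is zero or a unit normal to the sensor, and at each point of space-time it is nonzero for at most one label.*

For the proof see Appendix A. The measures $\varphi$ and $F$ describe the freely expanding part of the boundary. By slicing, $\varphi=\varphi^t\,dt$. We write $\|\varphi^t\|$ for the total variation at time $t$.

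**Theorem 1.** *Every confining protocol satisfies $V_s\ge V_{LB}-V_T$. If $r\le R_0$, it also satisfies*

$$V_s^2\ge V_{LB}^2-CV_T^2\log(V_{LB}/V_T). \tag{3}$$

*Proof.* Let $A(t)=\int\chi\,dz$. The isoperimetric inequality gives $\|\varphi^t\|\ge2\sqrt{\pi A}-L$. By (2),

$$dA\ge\Big(\|\varphi^t\|+\int u\cdot n\,ds\Big)dt\ge\big(2\sqrt{\pi A}-(1+v)L\big)\,dt .$$

If the last expression ever becomes positive, $A$ grows without bound. Confinement therefore implies

$$2\sqrt{\pi A(t)}\le(1+v)L\quad\text{for almost every }t. \tag{4}$$

Letting $t\to0$ proves the first claim.

For (3) we may assume $L\le 2\pi/v$. By the first claim we may also assume that $v$ is large. Then $A\le C$ by (4). Write $A=\pi R^2$ and set

$$N=\frac{z}{2\pi|z|^2}*\chi(\cdot,t).$$

This field is continuous and $\operatorname{div}N=\chi$. It satisfies the Ahlfors–Beurling inequality $|N|\le R/2$ [17]. Indeed, the positive superlevel sets of a component of the kernel are disks with the origin on their boundary, so such a disk is extremal among sets of area $A$.

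Testing (2) with $N$ gives $R\|\varphi^t\|\ge2A-2\int N\cdot n\,ds$. With $\kappa=\sqrt{1+v^2}$, concavity of the square root gives $|2N-Ru|\le\kappa R-2u\cdot N/\kappa$. Since the singular part of $dA$ is nonnegative,

$$d\Big(\frac{2\pi}{3}R^3\Big)\ge\Big(R(2\pi R-\kappa L)+\frac2\kappa\int u\cdot N\,ds\Big)dt. \tag{5}$$

The last integral is almost a time derivative. Let $g(z)=\frac1{2\pi}\log(v/|z|)$ for $1/v\le|z|\le v$, extended continuously by constants, and put

$$P(t)=\int (g*\chi)(p(s,t),t)\,ds .$$

We have $0\le g\le\log v$ and $|\nabla g*\chi+N|\le C/v$. As $\partial_t\chi\ge-v\sigma$, it follows that

$$0\le P\le \frac{C\log v}{v},\qquad dP\ge-\Big(\int u\cdot N\,ds+\frac{C\log v}{v}\Big)dt .$$

Set $\varepsilon=v^{-2}\log v$ and $\Phi=\frac{2\pi}3R^3+\frac2\kappa P$. By (5),

$$0\le\Phi-\tfrac{2\pi}3R^3\le C\varepsilon,\qquad d\Phi\ge\big(R(2\pi R-\kappa L)-C\varepsilon\big)dt .$$

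Initially $\Phi\ge2\pi/3$, and $R\ge1-C\varepsilon$ as long as $\Phi\ge2\pi/3-\varepsilon$. If $2\pi-\kappa L$ exceeded a large multiple of $\varepsilon$, we would have $d\Phi\ge\varepsilon\,dt$ forever, although $\Phi$ is bounded. Hence $\kappa L\ge2\pi-C\varepsilon$. This gives $(2\pi/L)^2\le v^2+C\log v$, and (3) follows. ∎

## III. A Preliminary Search Pattern: Two Closing Shells

A fence that is too short has gaps, but the gaps can be placed at a small distance $h$ from the disk. The detour costs a length of order $h^{3/2}$. The evaders need time $h$ to arrive, and in that time a gap of width of order $vh$ can be closed. Taking $h$ of order $v^2$ saves a length of order $v^3$.

**Theorem 2.** *Let $\alpha=\arctan(V_s/V_T)>0$ and suppose that*

$$2r>R_0\big(2\pi-4(\alpha-\sin\alpha)\big).$$

*Then two rigid polygonal formations, moving toward each other with constant velocity $V_s$, clean the disk by time $R_0/V_s$.*

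*Proof.* Fix an integer $k\geq 1$ and let $\Delta=(\pi/2-\alpha)/k$. Define

$$E=\{(x,y):x\cos j\Delta+y\sin j\Delta\le1\ \text{ for all integers } |j|\le k\},\qquad Y=\cos\alpha+\sin^2\alpha .$$

Let $E_t=E-(vt,0)$. The first formation is the shell $\partial E_t\cap\{|y|\le Y\}$, and the second is its reflection through the origin. Each end edge extends by $\sin\alpha$ beyond its initial point of tangency with the disk. One shell therefore has length

$$4k\tan(\Delta/2)+2\sin\alpha,$$

which tends to $\pi-2(\alpha-\sin\alpha)$ as $k\to\infty$.

Every evader starts in $E_0\cap(-E_0)$, and $E_t\cap(-E_t)$ has empty interior at time $1/v$. Consider the first time at which the evader lies on the boundary of this intersection. At that time,

$$|y|\cos\alpha+vt\sin\alpha\le1,\qquad |y|\le1+t .$$

Eliminating $t$ and using $v=\tan\alpha$ gives $|y|\le Y$. The evader is thus on one of the shells. ∎

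For example, take $R_0=100$, $V_T=1$ and thirty sensors of length $20$. This is one of the cases plotted in [9], and it has $V_{LB}=1.047\ldots$. Choose $k=4$ and $\tan(\Delta/2)=0.1$, so that $\sin\alpha<0.7$ and $\tan\alpha<0.977$. Each shell has seven edges of length $20$ and two edges shorter than $80$, so fifteen sensors cover it. The team cleans the disk at velocity $0.977$, although it is slower than the evaders and too short to surround them.

## IV. The Drifting Sweep Process Analysis

For shorter sensors we use convoys, that is, evenly spaced rows of sensors travelling along a barrier, as in [5]. The sensor length that a convoy needs is a strictly concave function of the velocity of the barrier. It therefore pays to let the whole evader region drift.

For $v>1$ and $0\le m\le1$, put $U(m)=\sqrt{1-m^2}-m\sqrt{v^2-1}$. This function is decreasing, and its inverse is

$$M(U)=\frac{\sqrt{v^2-U^2}-U\sqrt{v^2-1}}{v^2},\qquad -\sqrt{v^2-1}\le U\le1 .$$

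**Lemma 2.** *Let $v>1$, let $\nu,\tau$ be orthonormal, and let $\mathbf w$ satisfy $|\mathbf w|<v$ and $-\sqrt{v^2-1}<\mathbf w\cdot\nu<1$. Let $m$ exceed $M(\mathbf w\cdot\nu)$ by a sufficiently small amount, and let $\varepsilon>0$. For all small $q>0$ there is an admissible motion of sensors of length $mq$, indexed by $j\in\mathbb Z$, such that:*

1. *Sensor $j$ stays within distance $\varepsilon$ of $jq\tau+t\mathbf w$.*
2. *An undetected evader who starts in $\{z\cdot\nu\le-\varepsilon\}$ remains in $\{(z-t\mathbf w)\cdot\nu<\varepsilon\}$.*

*Proof.* With $U=U(m)$, define

$$e_\pm=\sqrt{1-m^2}\,\nu\pm m\tau,\qquad u_\pm=U\nu\pm\sqrt{v^2-U^2}\,\tau .$$

Then $|u_\pm|=v$ and $u_\pm\cdot e_\pm=1$. Sensors parallel to $e_+$ and centered at the points $jq\tau$ form the risers of a staircase whose treads are perpendicular to $e_+$. The staircase lies within distance $q/2$ of the line of centers. When it translates with velocity $u_+$, its treads recede with unit normal velocity, so no evader behind it can cross undetected. The same holds for $e_-$ and $u_-$.

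Fix $1<v'<v$. By the choice of $m$, the vector $\mathbf w$ is interior to the triangle with vertices $u_+,u_-,v'\nu$. Let the centers cycle through the velocities $u_+,v'\nu,u_-,v'\nu$, with positive durations that give the mean velocity $\mathbf w$. A short cycle keeps the centers within $\varepsilon/2$ of their mean positions.

During the stages with velocity $v'\nu$, each sensor turns from one orientation to the other. For small $q$ this respects the velocity limit. In these stages the line of centers outruns every evader, and for small $q$ it gains more than $q$ on each of them. All undetected evaders are therefore behind the next staircase when it starts to move. ∎

**Theorem 3.** *For every $0<r<\pi R_0$ we have $V_c<V_{LB}$. If $r\le R_0$, then $V_c^2\le V_{LB}^2-V_T^2/2$.*

*Proof.* Let $v>1$ and choose a drift $\mathbf w$ with $|\mathbf w|^2<\min(1,v^2-1)$. Surround the disk by a regular $k$-gon of inradius $1+\varepsilon$, with outer normals $\nu_i$. On the line of side $i$, place the row of Lemma 2 with mean velocity $\mathbf w-\gamma\nu_i$, where $\gamma>0$ is small. Undetected evaders remain in

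$$\{z:(z-t\mathbf w)\cdot\nu_i<1+2\varepsilon-\gamma t\ \text{ for all }i\},$$

which becomes empty in finite time.

A first detection by row $i$ occurs in the closure of this polygon, within $2\varepsilon$ of the line of side $i$. Only the sensors with $|jq|\le\tan(\pi/k)+O_k(\varepsilon)$ can make it, and we discard the others. Let $\varepsilon$, $\gamma$ and the surplus in each $m$ tend to zero, and then let $k\to\infty$. The total length tends to

$$\int_0^{2\pi}M(|\mathbf w|\cos\theta)\,d\theta=\frac1{v^2}\int_0^{2\pi}\sqrt{v^2-|\mathbf w|^2\cos^2\theta}\,d\theta .$$

By the Cauchy–Schwarz inequality, the disk can be cleaned whenever

$$L>\frac{2\pi}{v^2}\sqrt{v^2-\tfrac12\min(1,v^2-1)} .$$

This holds at $v=2\pi/L$, and hence at slightly smaller velocities. For $v^2\ge2$ the right side is less than $2\pi/\sqrt{v^2+1/2}$, which proves the second claim. ∎

## V. Slow Confinement and the Critical Velocity

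We now show that no protocol saves more than a constant multiple of the length saved by the two shells.

**Theorem 4.** *Every confining protocol satisfies*

$$2\pi R_0-2r\le C\,(V_s/V_T)^3R_0 .$$

The proof rests on an inequality for slow sensors on a cylinder. We state it in a form that also covers the corridor.

Let $x\in\mathbb R/W\mathbb Z$, with $\delta=W-L>0$, and let $y$ be the height in the direction of escape. We follow the evaders only in the wedge $\mathcal W=\{0<y<t/2\}$, where $\chi$ is a BV indicator function. The sensor points have coordinates $x(s,t),y(s,t)$, which on each sensor are Lipschitz where $|y|\le t/2$. A dot denotes a time derivative. For parameters $w,\beta\ge0$ we assume the following.

**(P1)** $|\dot x|,|\dot y|\le w$ where $|y|\le t/2$.

**(P2)** In $\mathcal W$,

$$-\partial_x\chi=a\sigma+\varphi_1,\qquad-\partial_y\chi=b\sigma+\varphi_2,\qquad\partial_t\chi=(a\dot x+b\dot y)\sigma+G .$$

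The measure $G\ge0$ is carried by the part of $\mathcal W$ off the sensors, with $|\varphi_1|\le2G$ and $|\varphi_2|\le\frac43G$. Either $(a,b)=0$, or $(a,b)=\pm(-\partial_sy,\partial_sx)$ and we call $(s,t)$ *active*. Active points have distinct positions in $\mathcal W$, and $|a|,|b|\le2$.

**(P3)** A function $e(s,t)\ge0$, defined where $y<t/2$, satisfies

$$|1-b|\le2e,\qquad a^2\le2e,\qquad1-b\ge\tfrac23e-\beta t .$$

The function $e$ measures how much of a sensor element is wasted. At time $t$, let $\omega(h,t)$ be the length of $\{x:\chi(x,h,t)=1\}$, and let $\ell(h,t)$ be the sensor length above height $h$. Let $S(t)$ be the length of $\{x:\chi(x,0+,t)=0\}$. Define the *defect* at time $t$ and the *accumulated defect* by

$$d(t)=\delta+\ell(t/4,t)+\int_{y<t/2}e\,ds+S(t)+\|\varphi_1^t\|+\|\varphi_2^t\|,$$

$$\mu(T)=\int_0^T\Big(\int_{y<t/2}e\,ds+S(t)\Big)dt+G(\{t<T\}).$$

Finally, put

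$$\Xi(T)=-\frac{T\delta}{2}+\int_0^{T/2}\big(\omega(h,T)-\ell(h,T)\big)\,dh .$$

Integrating the second identity of (P2) along vertical lines gives, for almost every $t$,

$$W=\int b\,ds+\int d\varphi_2^t+S(t)+\omega(t/2-,t),\qquad\text{hence}\qquad\omega(t/2-,t)\le Cd(t). \tag{6}$$

**Lemma 3.** *There is an absolute $\lambda_0>0$ with the following property. Assume (P1)–(P3), $0<\lambda\le\lambda_0$ and $w\le\lambda^2$. Then for almost every $T$,*

$$\mu(T)\le8\,\Xi(T)+C\Big(\lambda Td(T)+w^2\sigma(Z)+\beta LT^2+\int_0^TS\,dt\Big), \tag{7}$$

*where $Z$ is the set of active points with $t<T$ and $y\ge\lambda t$.*

For the proof see Appendix B. Because of the small factor $\lambda$, a small defect at one time forces a much smaller defect at earlier times.

*Proof of Theorem 4.* Assume $\delta>0$. We fix absolute constants in this order: a small $\lambda$, then $\eta=c_1\lambda^{3/2}$ with $c_1$ small, then a large $K$. The constants $C$ below do not depend on these choices. The claim is trivial when $v$ is bounded below, so we may assume that $w:=2Kv$ is as small as we wish.

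*Step 1: Coordinates.* For $0<t\le1$ use polar coordinates $(\rho,\theta)$ and set

$$x=\theta,\qquad y=\rho-1+Kvt,\qquad W=2\pi .$$

Then (P1) holds, and $y$ increases along the path of every sensor point. In $\mathcal W$ we have $3/4\le\rho\le3/2$, and (2) becomes (P2) with

$$a=n_\theta,\quad b=\frac{n_\rho}{\rho},\quad\varphi_1=\varphi_\theta,\quad\varphi_2=\frac{\varphi_\rho}{\rho},\quad G=\frac{F+Kv\varphi_\rho}{\rho}.$$

Outside $\mathcal W$ set $a=b=0$. Put $e=1$ where $y\le0$, and

$$e=(1-n_\rho)+y+Kvt\quad\text{in }\mathcal W .$$

In $\mathcal W$ we have $1-b=(e-wt)/\rho$ and $e\ge wt/2$. Hence (P3) holds with $\beta=2w$.

Consider the area of $\{\chi=0\}$ inside the shrinking disk $\{y\le0\}$. It starts at zero. By (2), it is produced at a rate of at most $v$ times the sensor length in that disk. It leaves through the boundary at the rate $Kv(1-Kvt)S(t)$. Consequently

$$\int_0^TS\,dt\le\frac2K\,\sigma\{y\le0,\ t<T\}\le\frac2K\min\big(\mu(T),LT\big). \tag{8}$$

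Discard the null set of times at which slicing or (7) fails. Call a remaining time $T\le1$ *good* if $d(T)\le\eta T^{3/2}$.

*Step 2: There is a good time in $[1/2,1]$.* By (4), $A\le\pi(1+v)^2$. Then (2) gives $F(\{t<1\})\le Cv$. It also shows that $\{\chi=0\}$ occupies an area of at most $vLt$ in the unit disk.

Let $\xi=\min(\rho,1/\rho)$. The outward radial field of magnitude $\xi$ has divergence $2$ in the unit disk and $0$ outside. Testing (2) with it gives

$$\int_0^1\!\!\int\big[(1-\xi)+\xi(1-n_\rho)\big]\,ds\,dt\le Cv .$$

In $\mathcal W$, the function $e$ is at most $w$ plus $C$ times this integrand. For $t\ge1/2$, the integrand is at least $Kv/2$ where $y\le0$, and at least $c$ where $y>t/4$. Also $\delta\le2\pi v$ by Theorem 1. Together with (8), these bounds yield

$$\int_{1/2}^1d(t)\,dt\le C\Big(\frac1K+w\Big).$$

A good time therefore exists when $K$ is large and $w$ is small.

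*Step 3: At a good time, few evaders are far from the disk.* Let $T$ be good, and write $d=d(T)$ and $h=\lambda T$, so that $d\le c_1h^{3/2}$. We omit $T$ from $\omega$ and $\ell$. Since $e\ge y$ in $\mathcal W$,

$$\int_0^{T/2}\ell(y)\,dy\le d,\qquad\ell(h)\le d/h . \tag{9}$$

By (P2) and (6), for almost every $y\in(0,T/2)$,

$$\omega(y)\le\ell(y)+Cd . \tag{10}$$

In particular $\omega<2\pi$ above height $h$. Each level above $h$ with $\omega>0$ therefore contains at least two jumps of $\chi$. By the Cauchy–Schwarz inequality,

$$|\partial_x\chi|(\{h<y<T/2\})\le\sqrt{2d\,\ell(h)}+d\le\frac{Cd}{\sqrt h}\le h$$

when $c_1$ is small. So $\omega$ vanishes on $(h,T/2)$ outside a set of measure $h/2$.

It follows that $\omega$ vanishes on a set of positive measure in $(h,2h)$. Above $2h$ it is then bounded by the positive variation of $\chi$ in $y$, which is at most $Cd$. Hence $\int_{2h}^{T/2}\omega\,dy\le Chd$. Using (10) below $2h$, and taking $\lambda\le1/64$, we obtain

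$$\Xi(T)\le-\frac{T\delta}2-\frac T{32}\,\ell(T/16)+C\lambda Td . \tag{11}$$

*Step 4: Descent to earlier times.* If $(s,t)\in Z$, then $\lambda t\le\min(y(s,T),T/2)$, because $y$ increases. By (9), $\sigma(Z)\le d/\lambda$. Insert this bound, (8) and (11) into (7). For large $K$ the result is

$$\mu(T)+T\delta+T\,\ell(T/16,T)\le C\Big(\lambda Td+\frac{w^2d}{\lambda}+wT^2\Big).$$

Suppose that $\sqrt T\ge w/(\lambda\eta)$. Then the right side is at most $C\lambda\eta T^{5/2}$. For $T/4\le t\le T/2$, monotonicity of $y$ gives $\ell(t/4,t)\le\ell(T/16,T)$. The mean of $d(t)$ over this interval is therefore at most $C\lambda\eta T^{3/2}$. For small $\lambda$ this is less than $\eta(T/4)^{3/2}$, so $[T/4,T/2]$ contains a good time.

Starting from Step 2 and repeating, we reach a good time $T$ with $\sqrt T<w/(\lambda\eta)$. At that time,

$$\delta\le d(T)\le\eta T^{3/2}\le\eta\Big(\frac{2K}{\lambda\eta}\Big)^3v^3 .\qquad∎$$

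**Theorem 5.** *The critical velocity satisfies (1) for every $0<r<\pi R_0$.*

*Proof.* If $L\le\pi$, Theorem 1 gives $V_c\ge V_{LB}/2$. If $L>\pi$, then $V_{LB}<2$ and Theorem 4 gives $V_c\ge c\,\delta^{1/3}$. This proves the lower bound.

If $\delta\ge0.3$, then $(\delta/2\pi)^{1/3}>1/3$, and the upper bound follows from Theorem 3. Otherwise the equation $4(\alpha-\sin\alpha)=\delta$ has a solution $\alpha<\pi/4$, for which $\delta\ge0.64\,\alpha^3$. Theorem 2 gives

$$V_c\le\tan\alpha\le\frac{4\alpha}{\pi}\le3\Big(\frac{\delta}{2\pi}\Big)^{1/3},$$

and $V_{LB}>1$ completes the proof. ∎

## VI. The Straight Corridor

A protocol *guards* the corridor $[0,W_0]\times\mathbb R$ if, for some $y_0<y_1$, no evader can travel undetected within it from $\{y\le y_0\}$ to $\{y\ge y_1\}$, whatever its starting time. Here slow motion saves nothing at all.

**Theorem 6.** *There is an absolute $v_0>0$ such that, when $V_s\le v_0V_T$, line sensors of total length $2r$ can guard a corridor of width $W_0$ if and only if $2r\ge W_0$.*

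*Proof.* A stationary fence proves sufficiency. Suppose that a shorter team guards the corridor. Add the mirror images of the sensors in one wall, and project to a cylinder of circumference $W=2W_0$. The new total length $L$ is less than $W$. An undetected crossing of the cylinder would fold to one of the corridor, so none exists.

Shift heights so that $y_0=1$. Let $\chi$ indicate the set reachable from $\{y<1\}$ with any starting time. Then $\chi=1$ almost everywhere below height $1$, and $\chi=0$ above $y_1$. The proof of Lemma 1 applies unchanged. Thus (P1)–(P3) hold with $w=v$, $\beta=0$, $e=1-b$, and $(a,b)=n$ in $\mathcal W$. Furthermore,

$$S=0,\qquad\sigma(Z)\le\frac{Ly_1}{\lambda},\qquad\Xi(T)\le Wy_1-\frac{T\delta}2-\frac T4\,\ell(T/4,T).$$

For almost every $T$ we also have $d(T)\le\delta+\ell(T/4,T)+C\mu'(T)$. For a small absolute $\lambda$ and $v\le\lambda^2$, inequality (7) gives

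$$\mu(T)+T\delta\le\tfrac12T\mu'(T)+B,$$

with $B$ independent of $T$. Hence $\mu'>2\mu/T$ for almost all large $T$, and the nondecreasing function $\mu$ grows at least quadratically. But $e\le2$, and (2) gives $G(\{t<T\})\le Wy_1+vLT$. So $\mu$ grows at most linearly, a contradiction. ∎

## VII. Conclusions

For arbitrary teams of line sensors with a velocity limit on every sensor point, the critical velocity of the disk is of order $V_{LB}(1-r/\pi R_0)^{1/3}$ and is always below $V_{LB}$. When the sensors nearly suffice to surround the disk, two rigid shells are optimal up to a constant factor. When $r\le R_0$, Theorems 1 and 3 give

$$\tfrac12V_T^2\le V_{LB}^2-V_c^2\le CV_T^2\log(V_{LB}/V_T).$$

We have not determined the sharp constant in the cube-root law, whether the logarithm is needed, or the largest $v_0$ for which Theorem 6 holds.

## Appendix A

*Proof of Lemma 1.* Let $\Sigma$ be the closed subset of space-time traced by the sensors. In a ball that avoids $\Sigma$, the function $\chi$ is nondecreasing in every direction $(e,1)$ with $|e|<1$. Thus $\partial_t\chi+e\cdot\nabla\chi\ge0$ off $\Sigma$ in the sense of distributions. There, $F=\partial_t\chi$ and $\varphi=-\nabla\chi$ are Radon measures with $|\varphi|\le F$.

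On a time interval $[0,T]$, the set $\Sigma$ is a finite union of Lipschitz images of rectangles. Its $\varepsilon$-neighborhood therefore has volume $O(\varepsilon)$. So there are Lipschitz cutoffs $\zeta_\varepsilon$ that vanish near $\Sigma$ and near $t=0,T$, increase to $1$ elsewhere, and have $\int\chi|D\zeta_\varepsilon|$ bounded. Since

$$\int\zeta_\varepsilon\,dF=-\int\chi\,\partial_t\zeta_\varepsilon,$$

the measure $F$ is finite. The functions $\zeta_\varepsilon\chi$ are then bounded in BV, so their limit $\chi$ is BV.

On a rectifiable surface, the derivative of a BV function is its jump times the unit normal times surface measure [16, Theorem 3.77]. Here the jump is $0$ or $\pm1$. For a sensor with unit normal $\nu$, the normal times the area element is $\pm(-\nu,u\cdot\nu)\,ds\,dt$. Assigning each point of $\Sigma$ to the first sensor that contains it gives (2). ∎

## Appendix B

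We use Lipschitz truncation in the following form [13], [14, Section 6.6].

*If $f$ is BV on $(\mathbb R/W\mathbb Z)\times(0,T)$ and $|Df|\le\Lambda\,dx\,dt+\nu$, where $\Lambda>0$ and $\nu$ is a finite nonnegative measure, then $f$ agrees with a $C\Lambda$-Lipschitz function outside a set of area $C\|\nu\|/\Lambda$.*

The constant does not depend on $W$ or $T$. To see this, extend $f$ to the plane by reflection in $t$ and periodicity. Up to a null set, it is $C\Lambda$-Lipschitz where the maximal function of $\nu$ is at most $\Lambda$. The weak maximal inequality bounds the remaining area per period.

*Proof of Lemma 3.* We restrict to $t<T$ and write $\mu=\mu(T)$ and $d=d(T)$. Let $\Pi(s,t)=(x(s,t),t)$. A *column* is the vertical line over a point $(x,t)$.

*Step 1: The area balance.* Let $\hat y$ be $y$ truncated to $[0,t/2]$. Then

$$\Xi(t)=\int\Big(\frac t2-\hat y\Big)ds-\int\!\!\int_0^{t/2}(1-\chi)\,dy\,dx,\qquad\Xi(0)=0 .$$

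Differentiating with the help of (P2) and (6), and integrating in time, gives

$$\Xi(T)=\frac12\int_{y<t/2}(1-b)\,d\sigma-\int_{\mathcal W}\dot y\,(1-b)\,d\sigma+\int d\Big(G-\frac{\varphi_2}2\Big)-\frac12\int_0^TS\,dt+X,$$

where $X=\int a\dot x\,d\sigma$. By (P1)–(P3), for small $w$,

$$\frac\mu4\le\Xi(T)+\int_0^TS\,dt+\beta LT^2+|X| . \tag{12}$$

The term $X$ is the poss# gain from moving tilted sensors sideways. We shall show that it is small.

*Step 2: Most of the boundary is a Lipschitz graph.* Replace $\chi$ by $1$ below the wedge and by $0$ above it. In almost every column it has finitely many jumps. They alternate in sign, and the first and last are downward.

Let $Q_0=\{b\ge1/2\}$. On $Q_0$ the map $\Pi$ has Jacobian $b$. By the area formula and slicing, in almost every column the points of $Q_0$ are distinct downward jumps. Call a jump *regular* if it lies at a point of $Q_0$ or at $y=t/2$. The number of irregular jumps has integral at most

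$$\int_{b<1/2}|b|\,d\sigma+\|\varphi_2\|+\int_0^TS\,dt\le C\mu .$$

A column with no irregular jump has exactly one jump, and we call it *simple*. In any other column, at least a third of the jumps are irregular. So the other columns have area at most $C\mu$, and the part of $Q_0$ above them has measure at most $C\mu$.

Put $H_0(x,t)=\int_0^{t/2}\chi\,dy$. Its derivative is obtained by projecting (P2) and adding the term from the moving upper limit. That term, and the points of $Q_0$ in simple columns, contribute at most $C\,dx\,dt$. Everything else has total variation at most $C\mu$. Truncation gives a $C$-Lipschitz function $H$ that equals $H_0$ outside a set of area $C\mu$. We may assume $0\le H\le t/2$.

Let $Q$ consist of the points of $Q_0$ in simple columns with $H=H_0$. Then $\Pi$ is injective on $Q$, we have $y=H\circ\Pi$ there, and

$$\sigma(\{y<t/2\}\setminus Q)\le C\mu,\qquad\big|\{H<t/2\}\setminus\Pi(Q)\big|\le C\mu . \tag{13}$$

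Differentiating $y=H\circ\Pi$ almost everywhere on $Q$ gives $a=-bH_x$ and $\dot y=H_t+\dot xH_x$. Therefore

$$|H_t|\le Cw\ \text{ on }\Pi(Q),\qquad\int_{\Pi(Q)}H_x^2\,dx\,dt\le C\mu . \tag{14}$$

*Step 3: A second truncation, with a small Lipschitz constant.* Let $D=(\lambda t-H)^+$. From (13), (14) and $|H_x|\le\lambda+H_x^2/\lambda$ we get

$$|D_x|+|D_t|\le3\lambda+g,\qquad g\ge0,\qquad\iint g\,dx\,dt\le C\mu/\lambda .$$

So $D$ agrees with a $C\lambda$-Lipschitz function $D_1$ outside a set of area $C\mu/\lambda^2$. Define

$$\tilde D=\min\big(D_1^+,\ (\lambda t-4\lambda H)^+\big).$$

Since $4\lambda\le1$, this function still agrees with $D$ outside that set. It is $C\lambda$-Lipschitz, takes values in $[0,\lambda t]$, and vanishes where $H\ge t/4$. Gradients agree almost everywhere on the set where two Lipschitz functions agree, so

$$\iint|D_x-\tilde D_x|\,dx\,dt\le C\mu/\lambda . \tag{15}$$

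*Step 4: Conservation of sensor length.* Take a smooth function $0\le\zeta\le1$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Along each sensor point define

$$f(s,t)=\tilde D\big(x(s,t),t\big)\,\zeta\big(y(s,t)/t\big).$$

Then $f(s,0+)=0$ and $|\dot f|\le C\lambda$, and $f=0$ where $y\ge t/2$. On $Q$ we have $f=\tilde D\circ\Pi$, so $\dot f=\tilde D_t+\dot x\tilde D_x$ almost everywhere there. By (13), the bound $|1-b|\le2e$, and the change of variables $\Pi$,

$$\begin{aligned}\int f(s,T)\,ds&=\int_Qb\,\dot f\,d\sigma+O(\lambda\mu)\\&=\iint\tilde D_t\,dx\,dt+\int_Qb\,\dot x\tilde D_x\,d\sigma+O(\lambda\mu)\\&=\int\tilde D(x,T)\,dx+\int_Qb\,\dot x\tilde D_x\,d\sigma+O(\lambda\mu).\end{aligned}$$

The vertical integration that gave (6) can also be performed with the weight $\tilde D(x,T)\le\lambda T$. It yields

$$\Big|\int f(s,T)\,ds-\int\tilde D(x,T)\,dx\Big|\le\lambda T\Big(\int|\zeta-b|\,ds+\|\varphi_2^T\|+S(T)+\omega(T/2-,T)\Big)\le C\lambda Td .$$

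Consequently

$$\Big|\int_Qb\,\dot x\tilde D_x\,d\sigma\Big|\le C\lambda(\mu+Td). \tag{16}$$

*Step 5: The estimate of $X$.* We split the active points into three sets.

- Those outside $Q$ contribute at most $Cw\mu$, by (13).
- Those in $Q\cap Z$ contribute at most $w\sqrt{2\mu\,\sigma(Z)}$, by the Cauchy–Schwarz inequality and (P3).
- Those in $Q\setminus Z$ contribute exactly $\int_Qb\,\dot xD_x\,d\sigma$. By (15) and (16), its absolute value is at most $Cw\mu/\lambda+C\lambda(\mu+Td)$.

Since $w\le\lambda^2$, a sufficiently small $\lambda_0$ gives

$$|X|\le\frac\mu8+C\lambda Td+Cw^2\sigma(Z).$$

Substituting this into (12) proves (7). ∎
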